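# Marginal Inference and Separation for Cyclic Logical Credal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Logical Credal Networks (LCNs) attach probability intervals to propositional formulas and allow the resulting dependencies to form directed cycles. However, their known factorization, their reduction to credal networks and their separation criterion all require a chain graph. In this paper, we study what the LCN Markov condition entails when cycles are present. For LCNs with arbitrary directed cycles and no undirected edges, we give a separation criterion that is sound and complete for strictly positive models and can be checked in polynomial time. The same criterion decides whether a posterior probability is determined by the local conditional tables. It reduces to d-separation on acyclic graphs and is incomparable with it in general. For marginal queries we also admit undirected edges. Apart from one special type of mixed cycle, we characterize the marginals that the local tables determine, and show that it suffices to examine three atoms at a time.

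## 1 Introduction

Graphical models are useful largely because of two facts. Local conditional tables determine the probability of every query, and a graphical test identifies exactly the independences that the model entails. Both hold for Bayesian networks (Geiger et al., 1990; Meek, 1995) and, under positivity, for chain graphs (Studený & Bouckaert, 1998). Inference in credal networks (Cozman, 2000) rests on them.

Logical Credal Networks (Marinescu et al., 2022) were designed to remove the acyclicity requirement, and they come with a local Markov condition that applies to any directed graph. Cozman (2023) showed that on chain graphs this condition gives the usual factorization of positive models, and that it can behave very differently on cycles. Anonymous (2027) used that factorization to compile chain-graph LCNs into credal networks and to discard the independence assertions that a junction tree already enforces. Carrying these ideas over to cyclic LCNs raises two questions. Which queries are still functions of the local tables? Which independences still hold?

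**Contribution.** We answer both questions completely for positive models of *oriented* LCNs, which may contain any directed cycles but no undirected edges. From a query we build, in polynomial time, a *link graph* with one extra vertex $\infty$. Two atoms are independent given the evidence exactly when this graph disconnects them (Theorem 2). A posterior is determined by the tables exactly when the query atom is disconnected from $\infty$ (Theorem 3). For marginal queries we give a criterion that is sound for every LCN and complete for every LCN without *braided cycles* (Theorem 1). The completeness proofs rest on a construction of models for arbitrary cyclic structures (Proposition 1).

All proofs are in the Appendix.

## 2 Background

### 2.1 Logical Credal Networks

An LCN has a set $V$ of $n$ binary atoms and a set of sentences $\ell\le P(\varphi\mid\psi)\le u$. The sentences induce a loop-free directed graph $G$ on $V$, the *structure*. It has an edge into each atom of $\varphi$ from every other atom of $\varphi$ and $\psi$. Two opposite edges form an *undirected edge*, and any other edge is *strict*. Every loop-free directed graph is the structure of some LCN.

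We write $\mathrm{pa}(v)$ for all in-neighbors of $v$, and $\mathrm{ne}(v)\subseteq \mathrm{pa}(v)$ for its undirected neighbors. The *region* $R(v)$ consists of $v$ and the atoms reachable from $v$ by a directed path that avoids $\mathrm{pa}(v)$. Thus

$$u\in R(v)\ \text{ and }\ u\to w\quad\Longrightarrow\quad w\in R(v)\cup \mathrm{pa}(v). \tag{1}$$

**Definition 1 (LMC).** *A distribution satisfies the Local Markov Condition if every atom $v$ is independent of $V\setminus(R(v)\cup \mathrm{pa}(v))$ given $\mathrm{pa}(v)$.*

This is the condition of Marinescu et al. (2022). We call such a distribution a *model of $G$*. The models of an LCN are the models of its structure that satisfy its sentences. As with d-separation, we ask what follows from the structure alone.

### 2.2 Local Tables

**Definition 2 (realization).** *Let $\theta$ consist of one conditional table $\theta_v(x_v\mid x_{\mathrm{pa}(v)})$ per atom. A distribution* realizes *$\theta$ if, for all $v$ and $x$,*
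$$P(x_v,x_{V\setminus R(v)})=\theta_v(x_v\mid x_{\mathrm{pa}(v)})\,P(x_{V\setminus R(v)}).$$
*The tables are* safe *if $\theta_v(0\mid\cdot)>0$ everywhere. A set $S\subseteq V$ is* determined *if any two realizations of the same safe tables have the same marginal on $S$.*

A distribution is a model of $G$ exactly when it realizes some tables. Safety is weaker than strict positivity. Some such assumption is needed, since a cycle of exact copies leaves even a single marginal arbitrary.

## 3 From Cyclic LCNs to Local Credal Sets

### 3.1 Deadlocks

**Definition 3 (deadlock).** *An atom $v\in L$ is* exposed *in $L$ if $L\cap R(v)=\{v\}$. A set with no exposed atom is a* deadlock*. A minimal nonempty deadlock is a* knot*.*

Write $x_T=\prod_{u\in T}x_u$ and $\mu(L)=E[x_L]$, and expand $\theta_v(1\mid x)=\sum_{T\subseteq \mathrm{pa}(v)}b_{v,T}\,x_T$. Monomials span the functions of $x_{V\setminus R(v)}$, so a distribution realizes $\theta$ if and only if

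$$\mu(L)=\sum_{T\subseteq \mathrm{pa}(v)}b_{v,T}\;\mu\big((L-v)\cup T\big)\qquad\text{whenever $v$ is exposed in $L$.} \tag{2}$$

A set with several exposed atoms receives several equations, and a deadlock receives none. Our first result shows that the equations can nevertheless be solved while the deadlock moments are chosen freely. Call a set *admissible* if it contains no undirected edge.

**Proposition 1 (realizability).** *Let $G$ be any structure and let $\varepsilon>0$ be small enough in terms of $n$. Let $\theta_v(1\mid x)=\varepsilon h_v(x_{\mathrm{pa}(v)})$, where $h_v=0$ if some atom of $\mathrm{ne}(v)$ is true and $h_v\in[1,2]$ otherwise. Choose $c_J\in[1,2]$ for each nonempty admissible deadlock $J$. Then $\theta$ has a realization with $\mu(J)=c_J\varepsilon^{|J|}$ for all these $J$. A configuration has positive probability exactly when its set of true atoms is admissible.*

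### 3.2 Determined Marginals

**Definition 4 (tangled set).** *A* step *replaces a set $L$ by $(L-v)\cup T$, where $v$ is exposed in $L$ and $T\subseteq \mathrm{pa}(v)$. A set is* tangled *if some sequence of steps turns it into a nonempty deadlock.*

A *braided cycle* is a directed cycle of at least four strict edges in which every two atoms at distance two are joined by an undirected edge. Chain graphs and oriented graphs have none.

**Theorem 1 (marginals).** *Let $G$ be any structure.*

*(i) If $S$ is not tangled, then $S$ is determined. Its marginal is the solution $F_S(\theta)$ of a nonsingular linear system built from the tables.*

*(ii) The joint distribution is determined if and only if $G$ has no knot.*

*(iii) If $G$ has no braided cycle, then $S$ is determined if and only if it is not tangled. This holds if and only if all subsets of $S$ with at most three atoms are determined, and it can be decided in polynomial time.*

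Suppose the tables of all models of an LCN lie in given local credal sets of safe tables. For an untangled $S$, optimizing $F_S$ over these sets gives outer bounds for every query on $S$. This extends the chain-graph approximation of Anonymous (2027) to cyclic LCNs. In the setting of (iii), a tangled set admits no such function.

**Example 1.** Let $G_1$ consist of two directed cycles $a_1a_2a_3a_4$ and $b_1b_2b_3b_4$, and an atom $d$ with parents $a_1,a_3$. The pair $\{a_1,a_3\}$ is a knot. Steps from $\{a_1\}$ produce at most one atom, so $P(a_1)$ is determined. One step takes $\{d\}$ to the knot, so $P(d)$ is not.

## 4 Separation in Cyclic LCNs

In this section $G$ is oriented. Fix disjoint sets $Q$ of query atoms and $C$ of evidence atoms, and let $S=Q\cup C$.

**Definition 5 (open trail).** *A* trail *from $u_0\in S$ is a sequence $u_0,\dots,u_k$ with $k\ge0$ and $u_{i+1}\in \mathrm{pa}(u_i)$. Atoms may repeat. The trail is* open *if, for every $j\ge1$ with $u_j\in C$, there are $r\in C$ and $i<j$ such that $u_j\in R(r)$ and $u_i\notin R(r)$.*

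Thus evidence blocks a trail unless the trail has entered an evidence region from outside, which requires a cycle.

**Definition 6 (run).** *To* run *a family of trails, place a walker at the start of each. A move selects an atom that is exposed in the set of occupied atoms and advances every walker on it. A walker advanced from the end of its trail leaves. Two trails* meet *if they end at the same atom and some run has both walkers at their ends simultaneously. A family* jams *if its ends form a deadlock and some run has all walkers at their ends simultaneously.*

**Definition 7 (link graph).** *The graph $\Lambda(Q,C)$ has vertex set $S\cup\{\infty\}$. It joins $a$ and $b$ if an open trail from $a$ meets an open trail from $b$. It joins $a$ and $\infty$ if an open trail from $a$ belongs to a jamming family of at most five trails.*

**Theorem 2 (separation).** *Atoms $x$ and $z$ are independent given $C$ in every strictly positive model of $G$ if and only if they lie in different components of $\Lambda(\{x,z\},C)$.*

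This also settles statements about sets. By weak union and intersection, a positive distribution satisfies $A\perp B\mid C$ exactly when $a\perp b\mid (A\cup B\cup C)\setminus\{a,b\}$ for all $a\in A$ and $b\in B$.

**Theorem 3 (posteriors).** *Any two strictly positive models with the same tables agree on $P(x\mid C)$ if and only if $x$ and $\infty$ lie in different components of $\Lambda(\{x\},C)$.*

**Theorem 4 (complexity).** *The link graph can be constructed in time polynomial in $n$.*

In an acyclic graph nothing jams, open trails avoid $C$ after their first atom, and trails with a common end always meet. Theorem 2 is then d-separation. With cycles, the two criteria differ in both directions.

**Example 2.** In $G_1$, the graph $\Lambda(\{a_1,b_1\},\varnothing)$ has no edges, so $a_1\perp b_1$. With $C=\{a_3,b_3\}$, one-atom trails jam on both cycles and join $a_1$ and $b_1$ to $\infty$. Hence $a_1\perp b_1\mid C$ can fail, although the two atoms lie in different connected components of $G_1$.

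**Example 3.** Let $G_2$ have edges $a\to b\to c\to a$, $t\to a$ and $t'\to b$. The LMC gives $a\perp t'\mid\{t,c\}$, although $a\to b\leftarrow t'$ is d-connecting given $\{t,c\}$.

## 5 Related Work

The closest work is that of Cozman (2023), who settled the positive chain-graph case and compared several Markov conditions on cyclic examples, and that of Anonymous (2027), who developed inference for chain-graph LCNs. For other cyclic models, soundness results are known for d-separation (Spirtes, 1995; Koster, 1996) and $\sigma$-separation (Forré & Mooij, 2017). Both criteria separate different connected components, so Example 2 shows that neither is sound for LCNs. Tulupyev & Nikolenko (2005) and Baier et al. (2022) study consistency and unfolding semantics for Bayesian networks with cycles. We know of no earlier complete criterion for the LCN Markov condition on cyclic graphs.

Several of our tools are adapted from other areas.

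- Moment coordinates were used for binary graphical models by Drton & Richardson (2008).
- The commutation argument is familiar from chip-firing (Björner et al., 1991).
- Theorem 1(i) uses Doeblin splitting with backward exploration, in the spirit of perfect simulation (Ferrari et al., 2002).
- Equation (5) is a variant of the hard-core recursion and its alternating signs (Shearer, 1985; Scott & Sokal, 2005).
- The exchange argument of Appendix E is modeled on the switching lemma for the Ising model (Griffiths et al., 1970; Aizenman, 1982).

## 6 Conclusion

We gave a complete, polynomial-time separation criterion for oriented LCNs and characterized the queries that their local tables determine. For marginals, the characterization extends to every structure without braided cycles.

Some cases remain open. Theorems 2 and 3 do not cover undirected edges. Theorem 1(iii) excludes braided cycles, and when undirected edges are present its counterexamples are safe but not strictly positive. Finally, our algorithms decide structural questions and do not compute the probability bounds themselves.

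## A Preliminaries

Constants hidden in $O(\cdot)$ may depend on $G$. Write $u\Rightarrow v$ if $v\in R(u)-u$. A set is a deadlock exactly when each of its atoms has a $\Rightarrow$-successor in it. Every strict edge $u\to v$ gives $u\Rightarrow v$.

**Lemma 1 (commutation).** *Let $u\ne v$ be exposed in $L$ and not joined by an undirected edge. Then $\mathrm{pa}(u)\cap R(v)=\varnothing$ and $\mathrm{pa}(v)\cap R(u)=\varnothing$.*

*Proof.* A strict edge between $u$ and $v$ would prevent one of them from being exposed. Hence $u\notin R(v)\cup \mathrm{pa}(v)$, and by (1) no parent of $u$ lies in $R(v)$. The other claim is symmetric. □

**Lemma 2 (small deadlocks).**

*(a) If $a\Rightarrow b\Rightarrow c$, $c\notin R(a)$ and $a\notin R(b)$, then $a\to b$ is a strict edge.*

*(b) If $G$ has no braided cycle, every knot is admissible and has at most three atoms.*

*(c) If $G$ is oriented, every atom of a deadlock $K$ lies in a deadlock $K'\subseteq K$ with $|K'|\le5$.*

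*Proof.* (a) A path from $b$ to $c$ inside $R(b)$ starts in $R(a)$ and ends outside it. By (1) it contains a parent of $a$. Applying (1) to $R(b)$ gives $a\in R(b)\cup \mathrm{pa}(b)$, so $a\to b$. The edge is strict because $b\in R(a)$.

(b) By minimality, a knot is a chordless $\Rightarrow$-cycle $k_0,\dots,k_{\ell-1}$. If $\ell=2$, its atoms are nonadjacent. If $\ell\ge3$, part (a) gives strict edges $k_i\to k_{i+1}$, and (1) then gives $k_{i+2}\to k_i$. For $\ell\ge4$ these last edges must be undirected, since strict ones would be chords. The cycle would then be braided.

(c) Every atom of $K$ reaches a $\Rightarrow$-cycle in $K$, and hence a knot in $K$. Let $k_0\Rightarrow\dots\Rightarrow k_d$ be a shortest such path within $K$ from the given atom.

Suppose $d\ge3$. Then $k_2\notin R(k_0)$ and $k_3\notin R(k_1)$, and neither $\{k_0,k_1\}$ nor $\{k_1,k_2\}$ is a knot. By (a), $k_0\to k_1\to k_2$, and by (1), $k_2\to k_0$. This triangle is a deadlock and so contains a knot, contradicting the choice of path. Thus $d\le2$, and the path together with the knot is the required $K'$. □

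## B Proof of Proposition 1

All $b_{v,T}$ are $O(\varepsilon)$, so we may assume $\beta=\max_v\sum_T|b_{v,T}|<1/2$. Set $\mu(\varnothing)=1$, give admissible deadlocks their prescribed values, and set $\mu=0$ on inadmissible sets. For each remaining set $L$, select one exposed atom $v(L)$ and impose (2) for that atom only. This system is a contraction in the maximum norm, so it has a unique solution.

**All equations hold.** Let $r(L,u)$ be the left side minus the right side of (2) for an atom $u$ exposed in $L$.

Suppose $L$ is inadmissible. If $L-u$ is inadmissible too, every term vanishes. Otherwise $L$ contains some $w\in \mathrm{ne}(u)$. The right side of (2) is the linear extension of $\mu$ applied to the function $\theta_u(1\mid x)\,x_{L-u}$, which is identically zero. In both cases $r(L,u)=0$.

Now let $L$ be admissible and $u\ne v=v(L)$. By Lemma 1, each of $u,v$ stays exposed after a step at the other. Both orders of stepping lead to the sets $(L-u-v)\cup T\cup T'$. Therefore

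$$r(L,u)+\sum_T b_{u,T}\,r\big((L-u)\cup T,v\big)=r(L,v)+\sum_{T'} b_{v,T'}\,r\big((L-v)\cup T',u\big).$$

Since $r(L,v)=0$, we obtain $\max|r|\le2\beta\max|r|$. So $r=0$.

**Nonnegativity.** Put $\nu(L)=\mu(L)/\varepsilon^{|L|}$, and let $1_L$ be the configuration whose true atoms are $L$. In (2), the terms with $T\subseteq L$ sum to $\varepsilon h_v(1_L)\mu(L-v)$. All other terms involve sets of size at least $|L|$. For admissible $L$ and $v=v(L)$, this gives

$$\nu(L)=h_v(1_L)\,\nu(L-v)+O(\varepsilon)\max|\nu|,\qquad h_v(1_L)\in[1,2]. \tag{3}$$

At most $n$ applications of (3) reach a deadlock. Hence $\max|\nu|=O(1)$, and $\nu(L)\ge1-O(\varepsilon)$ for admissible $L$. Define $P$ by Möbius inversion:

$$P(1_L)=\sum_{M\supseteq L}(-1)^{|M\setminus L|}\mu(M).$$

This equals $\varepsilon^{|L|}(\nu(L)+O(\varepsilon))>0$ for admissible $L$, and zero otherwise. So $P$ is a distribution with moments $\mu$, and it realizes $\theta$ by (2). □

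## C Proof of Theorem 1

Call a step *simple* if $T=\varnothing$ or $T=\mathrm{pa}(v)$.

**Part (i).** We use only the assumption that simple steps from $S$ never reach a nonempty deadlock. Choose $\gamma\in(0,1)$ below all values $\theta_v(0\mid\cdot)$. Each table is a mixture of the point mass at $0$, with weight $\gamma$, and another table. For $v$ exposed in $L$, the marginals of any realization therefore satisfy

$$p_L=\gamma\,A\,p_{L-v}+(1-\gamma)\,B\,p_{(L-v)\cup \mathrm{pa}(v)}, \tag{4}$$

where $A$ and $B$ are stochastic maps depending only on $L$, $v$, $\gamma$ and $\theta_v$. Take one such equation for each nonempty set reachable from $S$ by simple steps, together with $p_\varnothing=1$. This is a square linear system.

Let $d(L)$ be the $\ell_1$-norm of the $L$-block of a solution of the homogeneous system. Among the sets maximizing $d$, take a smallest one, $L$. If $L\neq\varnothing$, then (4) gives $d(L)\le\gamma d(L-v)+(1-\gamma)d(L)$. So $L-v$ is also a maximizer, a contradiction. Thus $\max d=d(\varnothing)=0$, and the system is nonsingular.

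**Part (ii).** If there is no knot, part (i) applies to $V$. Conversely, let $J$ be a nonempty deadlock and consider

$$p_\pm(x)=2^{-n}\Big(1\pm\tfrac12\prod_{u\in J}(2x_u-1)\Big).$$

Fix $v$. If $J$ meets $R(v)-v$, the marginal on $\{v\}\cup(V\setminus R(v))$ is uniform. Otherwise $v\notin J$, and $v$ is a fair coin independent of all other atoms. So both distributions realize the uniform tables, and they differ on $J$. Hence no set containing a nonempty deadlock is determined.

**Part (iii).** We first show that $S$ is not determined if simple steps take it to a nonempty deadlock. Write $y_L=\prod_{u\in L}(1-x_u)$ and use the safe tables

$$\theta_v(1\mid x)=\varepsilon\,\big(y_{\mathrm{ne}(v)}+y_{\mathrm{pa}(v)}\big).$$

Apply Proposition 1 twice. For $p$, take all $c_J=3/2$. For $p'$, add $(-1)^{|J|}\varepsilon^{n-|J|}/2$ to $c_J$ at every knot $J$. This is allowed because knots are admissible, by Lemma 2(b).

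The signed measure $\delta=2\varepsilon^{-n}(p'-p)$ has moment $(-1)^{|J|}$ at each knot and $0$ at every other deadlock. Its moments satisfy (2) with $\beta=O(\varepsilon)$. So they are at most $1$ in absolute value, and are $O(\varepsilon)$ at all other sets. Let $q(L)=\sum_x\delta(x)\,y_L$. Expanding $y_L$ gives

$$q(L)=\#\{\text{knots contained in }L\}+O(\varepsilon).$$

For $v$ exposed in $L$, and with $t=-\varepsilon$, the choice of tables gives

$$q(L)=q(L-v)+t\,q\big((L-v)\cup \mathrm{ne}(v)\big)+t\,q\big((L-v)\cup \mathrm{pa}(v)\big). \tag{5}$$

Give the three steps in (5) the costs $0,1,1$. Let $k(L)\le\infty$ be the least cost of reaching a set that contains a knot. We claim that, for every integer $j$ with $0\le j\le k(L)$,

$$q(L)=a_j(L)\,t^j+O(t^{j+1}),$$

where $a_j(L)>0$ if $j=k(L)$ and $a_j(L)=0$ otherwise.

We use induction on $j$ and then on $|L|$. The case $j=0$ was shown above, and $q(\varnothing)=0$. In the remaining cases $L$ is nonempty and contains no knot, so it has an exposed atom $v$. If $k(L)<\infty$, choose $v$ to begin a cheapest sequence. The three successors have $k$-values at least $k(L)$, $k(L)-1$ and $k(L)-1$. By induction, (5) expresses $a_j(L)$ as a sum of three nonnegative numbers, and some summand is positive exactly when $j=k(L)$. This proves the claim.

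Since $k(S)<\infty$, we have $q(S)\ne0$ for small $\varepsilon$. So $p$ and $p'$ differ on $S$.

Together with the proof of (i), this shows that a set is determined exactly when simple steps cannot take it to a nonempty deadlock. Determined sets are thus closed under simple steps. They are also closed under taking subsets, and hence under all steps. As no nonempty deadlock is determined, no determined set is tangled.

**Three atoms suffice.** Let $S=L_0,\dots,L_m$ be a sequence of steps at atoms $v_0,\dots,v_{m-1}$, and let $L'_m\subseteq L_m$ be a knot. Define $L_i'\subseteq L_i$ backwards. If $L'_{i+1}\subseteq L_i-v_i$, set $L'_i=L'_{i+1}$. Otherwise set

$$L'_i=\big(L'_{i+1}\cap(L_i-v_i)\big)\cup\{v_i\}.$$

In the second case one step takes $L_i'$ to $L'_{i+1}$, and $|L'_i|\le|L'_{i+1}|$. By Lemma 2(b), all these sets have at most three atoms.

Conversely, a set with a tangled subset is not determined. So $S$ fails to be determined exactly when one of its subsets reaches a knot through sets of size at most three. This is a reachability problem on polynomially many states. □

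## D The Link Graph

From now on $G$ is oriented, and we fix a linear order on $V$.

A *history* is a sequence of steps from $S$ that always acts at the least exposed atom and ends in a deadlock, possibly the empty one. Each atom of the current set carries a *token*. The initial tokens on $C$ are the *evidence tokens*. A step $(v,T)$ does three things:

1. It removes the token on $v$.
2. It creates a token on each unoccupied atom of $T$.
3. It *joins* the removed token to every token on $T$ that is not an evidence token.

The *classes* of a history are the connected components of the join relation. The class of $a\in S$ is the class of its initial token. A class is *trapped* if one of its tokens survives to the end. A surviving evidence token has no joins.

**Lemma 3 (persistence).** *Suppose a family of trails meets or jams. In any run of a larger family, none of its walkers leaves before all of them have been at their ends simultaneously. If the family jams, none of them ever leaves.*

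*Proof.* Ignoring the other walkers gives a run of the given family. Let $Z$ be the configuration with all its walkers at their ends, and stop any run that reaches $Z$. In $Z$, either a single atom is occupied or no atom is exposed.

Suppose two different moves are available. By Lemma 1, each remains available after the other, neither leads to $Z$, and they commute. All runs are finite. A terminating, locally confluent system has a unique final state from each start (Newman, 1942), and here that state is $Z$. A configuration from which a walker has left cannot lead to $Z$. If the family jams, no move is available at $Z$. □

**Lemma 4 (histories and links).** *Let $x,z\in Q$.*

*(a) $x$ is connected to $\infty$ in $\Lambda$ if and only if its class is trapped in some history.*

*(b) If $x$ and $z$ share a class in some history, they are connected in $\Lambda$.*

*(c) If $x$ and $z$ are connected in $\Lambda$, then in some history they share a class or both of their classes are trapped.*

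*Proof. From histories to links.* Each token $\tau$ arises from an initial token through a chain of creations. The chain traces a trail from an atom $s(\tau)\in S$. Walkers that follow any collection of such chains make the moves of a run.

These trails are open. Suppose one steps onto a non-evidence token at $c\in C$. Then the evidence token on $c$ was removed earlier. Just after that removal $R(c)$ held no token, so the walker was outside $R(c)$.

If the step removing $\tau$ joins it to $\sigma$, extend the trail of $\tau$ by the atom of $\sigma$. The extension is open for the same reason, and it meets the trail of $\sigma$. So $s(\tau)$ and $s(\sigma)$ are equal or adjacent in $\Lambda$. This proves (b).

If $\tau$ survives, Lemma 2(c) places it in a deadlock of at most five surviving tokens. Their trails jam, so $s(\tau)$ is adjacent to $\infty$. This proves one direction of (a).

*From links to histories.* Given a path in $\Lambda$, take the trails witnessing its edges and add a one-atom trail at every atom of $S$. Run them, always moving at the least exposed atom, until no move is possible. The occupied sets form a history.

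A walker on an open trail never steps onto an evidence token. Suppose it steps onto $c\in C\cap R(r)$ after having been outside $R(r)$, where $r\in C$. At some move it entered $R(r)$ from an atom $w\notin R(r)$. By (1), $w\in \mathrm{pa}(r)$, and so $w\Rightarrow r$. Since $w$ was exposed, the evidence token on $r$ had already been removed. Just after that removal $R(r)$ held no token, so the evidence token on $c$ was gone as well. Hence such a walker always stays in the class of its starting atom.

Consider an edge $ab$ of the path with $a,b\in S$. By Lemma 3, its two walkers either reach a common token or both survive. So $a$ and $b$ share a class, or both classes are trapped. For an edge $a\infty$, Lemma 3 shows that the class of $a$ is trapped. Following the path from each end proves (c) and the other direction of (a). □

**Proof of Theorem 4.** Give a walker a register that holds one evidence atom. It may store $r$ whenever it is outside $R(r)$. It may step onto an evidence atom only if that atom lies in the region of the stored atom.

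Trails traversed under these rules are open. Conversely, every open trail can be traversed in this way. Take the last $j\ge1$ with $u_j\in C$, an atom $r$ as in Definition 5, and the largest $i<j$ with $u_i\notin R(r)$. Storing $r$ at $u_i$ permits all steps after $u_i$. Then treat the prefix $u_0,\dots,u_i$ recursively.

Each edge of $\Lambda$ is therefore a reachability question in which the trails are guessed move by move. A state consists of two positions and two registers, or of at most five positions and one register. The number of states is bounded by a polynomial of degree six in $n$. □

## E Proofs of Theorems 2 and 3

### E.1 Double Histories

Let $p',p$ be strictly positive models with the same tables. Write each table as

$$\theta_v(s\mid x)=\sum_\alpha w_{v,s}(\alpha)\,[x\text{ agrees with }\alpha],\qquad w_{v,s}\ge0,\quad w_{v,s}(\varnothing)>0, \tag{6}$$

where $\alpha$ ranges over partial assignments to $\mathrm{pa}(v)$. Positive tables always have such an expansion. Let $\sigma$ be a partial assignment with $v$ exposed in its domain, and let $\sigma_{-v}$ omit $v$. Both models satisfy

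$$P(\sigma)=\sum_{\alpha\text{ consistent with }\sigma}w_{v,\sigma(v)}(\alpha)\,P(\sigma_{-v}\cup\alpha). \tag{7}$$

We expand a product $p'(\sigma_1)p(\sigma_2)$ in which the two domains have union $S$. Take the least atom exposed in the union, apply (7) on each side that contains it, and repeat until the union is a deadlock. A resulting sequence of choices is a *double history* $D$. The unions of its domains form a history $H(D)$. Let $w(D)$ be the product of its weights, and let $(\tau_1,\tau_2)$ be its final pair. Then

$$p'(\sigma_1)\,p(\sigma_2)=\sum_D w(D)\,p'(\tau_1)\,p(\tau_2). \tag{8}$$

To justify (8), divide the terms of each expansion step by their sum. This defines a Markov chain on finitely many pairs of assignments. From any pair, choosing $\alpha=\varnothing$ repeatedly reaches a final pair with positive probability. So the chain is absorbed almost surely, which is (8).

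Fix an assignment $\mathbf c$ to $C$. Inside probabilities, $x$ and $z$ denote the events that these atoms are true. We treat two settings together:

- $Q=\{x\}$ and $\mathbf e=\mathbf c$;
- $Q=\{x,z\}$, $\mathbf e=(\mathbf c,z)$ and $p'=p$.

Define

$$\Delta=p'(x,\mathbf e)\,p(\mathbf c)-p'(\mathbf e)\,p(x,\mathbf c).$$

Call the double histories of the first product *positive* and those of the second *negative*. Call a history *bad* if the class of $x$ is trapped or, in the second setting, is the class of $z$.

**Lemma 5 (switching).** *In the expansion of $\Delta$ by (8), all terms whose history is not bad cancel.*

*Proof.* For every token in the class of $x$, exchange between the two sides its presence, its value and its choice of $\alpha$.

These choices touch only tokens of the same class and evidence tokens. An evidence token is present with the same value on both sides. No choice made outside the class touches a non-evidence token of the class. The result is therefore a consistent double history with the same history and the same weight.

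The exchange moves the initial token of $x$ to the other side and does not move that of $z$. It leaves the final pair unchanged, because the class is not trapped. So it is an involution that pairs positive and negative terms of equal value. □

### E.2 Soundness

Suppose $x$ is not connected to $\infty$ in $\Lambda(\{x\},C)$. By Lemma 4(a), no history is bad. So $\Delta=0$, which means $p'(x\mid\mathbf c)=p(x\mid\mathbf c)$.

Suppose $x$ and $z$ are disconnected in $\Lambda(\{x,z\},C)$. At least one of them, say $x$, is not connected to $\infty$. By Lemma 4(a,b), no history is bad. So $\Delta=0$ for every $\mathbf c$, which means $x\perp z\mid C$.

### E.3 Completeness

We use the tables

$$\theta_v(1\mid x)=\varepsilon+\varepsilon^2\sum_{\varnothing\ne T\subseteq \mathrm{pa}(v)}x_T \tag{9}$$

and let $\mathbf c$ make all evidence atoms true. With (9) as the expansion (6), only true values occur, so assignments can be identified with sets. A choice $T=\varnothing$ has weight $\varepsilon$. A choice $T\ne\varnothing$, called an *emission*, has weight $\varepsilon^2$.

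Proposition 1 gives strictly positive realizations of (9). Since $h_v=1+O(\varepsilon)$, equation (3) shows that their moments satisfy

$$\mu(L)=\varepsilon^{|L|}\big(c_{J(L)}+O(\varepsilon)\big). \tag{10}$$

Here $J(L)\subseteq L$ is the deadlock obtained by repeatedly deleting the selected exposed atom, and $c_\varnothing=1$. Let $p$, with moments $\mu$, be the realization with all $c_J=1$.

The *cost* of a history is its number of tokens plus its number of emissions. The cost of a double history counts tokens and emissions on each side separately. Every token contributes one factor $\varepsilon$, whether it is removed or survives, and every emission contributes one more. So for $p'=p$, the term of $D$ in (8) is $\varepsilon^{\mathrm{cost}(D)}(1+O(\varepsilon))$.

There are at most exponentially many double histories of a given cost. Hence, for fixed $m$, the terms of cost above $m$ sum to $O(\varepsilon^{m+1})$.

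Evidence tokens occur on both sides, so

$$\mathrm{cost}(D)\ \ge\ \mathrm{cost}(H(D))+|C|.$$

Call $D$ *tight* if equality holds. We use two facts.

**(F1)** In a tight double history, all non-evidence tokens of a class lie on one and the same side only. Indeed, each non-evidence token and each emission occurs on just one side, and an emission places the tokens it joins on its own side.

**(F2)** Every history $H$ equals $H(D)$ for some tight positive $D$. Perform $H$ on side 1, and choose $T=\varnothing$ on side 2 whenever an evidence token is removed.

When bad histories exist, let $m$ be $|C|$ plus their least cost.

**Proof of Theorem 3.** Suppose $x$ is connected to $\infty$. By Lemma 4(a), bad histories exist. Among those of least cost, choose one whose final deadlock $J$ is largest. Note that $J\ne\varnothing$.

Let $p'$ be the realization with $c_J=2$ and all other constants equal to $1$, and let $\delta$ be the moment function of $p'-p$. By (10),

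$$\delta(L)=\varepsilon^{|L|}\big([J(L)=J]+O(\varepsilon)\big).$$

The quantity $\Delta$ vanishes for the pair $(p,p)$. Subtracting that expansion and using Lemma 5 gives

$$\Delta=\sum_{D:\ H(D)\text{ bad}}\pm\,w(D)\,\delta(K_1)\,\mu(K_2),$$

where $(K_1,K_2)$ is the final pair of $D$ and the sign is that of $D$.

A term contributes at order $\varepsilon^m$ only if $D$ is tight, $H(D)$ has least cost and $K_1\supseteq J$. By the choice of $J$, the final deadlock $K_1\cup K_2$ then equals $J$, and so $K_1=J\supseteq K_2$.

Such a $D$ cannot be negative. In a negative $D$, the token of $x$ is on side 2. Its class has a surviving non-evidence token, which by (F1) lies in $K_2\setminus K_1$.

By (F2), at least one positive term contributes. Hence $\Delta=a\varepsilon^m+O(\varepsilon^{m+1})$ with $a\ge1$, and $p'(x\mid\mathbf c)\ne p(x\mid\mathbf c)$ for all small $\varepsilon$. □

**Proof of Theorem 2.** Suppose $x$ and $z$ are connected in $\Lambda(\{x,z\},C)$. Declaring $z$ to be an evidence atom leaves the histories from $S$ unchanged, except that it removes the joins into the initial token of $z$. The same holds for $x$. There are two cases.

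*Case 1: one of the two atoms, say $x$, has no trapped class in any history when the other is declared evidence.*

If the class of $x$ does not contain the initial token of $z$, the declaration does not alter it, so it is not trapped. Thus $x$ and $z$ share a class in every bad history. Bad histories exist by Lemma 4(c).

In a negative double history, $x$ and $z$ start on opposite sides. By (F1), no negative double history with a bad history is tight. By (F2), some positive one has cost $m$. Hence $\Delta>0$ for small $\varepsilon$, and $p$ violates $x\perp z\mid C$.

*Case 2: each of the two atoms has a trapped class in some history when the other is declared evidence.*

Apply the proof of Theorem 3 to $x$ with evidence $S-x$, and to $z$ with evidence $S-z$. Both applications use the same tables and the same $p$. Let $W$ be the linear span of the moment differences of realizations of (9). For small $\varepsilon$, neither of the linear functionals

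$$\delta\ \mapsto\ \delta(S)\,\mu(S-u)-\delta(S-u)\,\mu(S),\qquad u\in\{x,z\},$$

vanishes identically on $W$. Choose $\delta\in W$ at which both are nonzero.

For all small $s$, the function $\mu_s=\mu+s\delta$ is the moment function of a strictly positive realization. By the choice of $\delta$, neither $\mu_s(S)/\mu_s(S-x)$ nor $\mu_s(S)/\mu_s(S-z)$ is constant in $s$.

If all these realizations satisfied $x\perp z\mid C$, we would have the polynomial identity

$$\mu_s(S)\,\mu_s(C)=\mu_s(S-x)\,\mu_s(S-z),$$

whose four factors are nonzero and affine in $s$. If $\mu_s(S)$ is nonconstant, it divides one of the factors on the right. If it is constant, then comparing degrees shows that one of those factors is constant too. Either way one of the two ratios is constant, a contradiction. So some strictly positive model violates $x\perp z\mid C$. □
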